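# Failure of exponential decay for differences of scattering coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waldspurger proved that, under mild conditions on the wavelets, the scattering coefficients of a band-limited signal decay exponentially with their order. We show that this does not extend to differences of coefficients, measured relative to the difference of the signals.

Take any tight wavelet frame on the real line, and change only the Fourier phase of the wavelet. For a Baire-generic phase, the coefficients of order at least $n$ have the same Lipschitz constant for all $n\ge1$, on signals of any given bandwidth.

No change of phase is needed for tight frames of real, exponentially decaying filters whose low-pass filter has a Fourier zero inside the band, such as Daubechies frames. The constant is then $1$, and it is approached by perturbations of relative size $e^{-O(n)}$. Under Waldspurger's conditions, this size is optimal up to the constant in the exponent.

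## I. Introduction

Mallat's scattering transform [1] describes a signal by a tree of coefficients, obtained by alternating wavelet convolutions and moduli. The tree has infinite depth, and only its first layers are ever computed. One would like to know what the truncation discards.

When the loss is measured by the energy of a single signal, much is known. Waldspurger proved exponential decay with depth for band-limited signals, first for weakly analytic wavelets [2], then without analyticity, and hence for real wavelets [3]. Czaja and Li [4] obtained exponential decay for time-frequency frames. Wiatowski, Grohs and Bölcskei [5] gave explicit rates for Sobolev signals. Führ and Getter [6] extended these bounds, and showed that the decay can be arbitrarily slow for general signals in $L^2$. Recently, Getter [7] proved that the discarded energy tends to zero for every Parseval filter bank with a low-pass channel. He also built a bank, not of wavelet type, for which the decay is subexponential on a band-limited signal.

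Scattering coefficients, however, are mostly used to compare signals. The energy bound is interpreted in [2], [3] as an insensitivity of deep layers to low frequencies, and as a reason to concentrate on low orders. This suggests a stronger statement: adding a band-limited perturbation $h$ to a band-limited signal should change the coefficients of order at least $n$ by at most $C\eta^n\|h\|_2$, with $\eta<1$. The theorem of [3] is the case where the unperturbed signal is zero.

To our knowledge, this statement has been neither proved nor disproved. The counterexamples of [6], [7] concern situations where the energy itself decays slowly. The lower bounds on scattering distances in [8], [9] concern instability under deformations.

We show that the statement is false, in two ways.

- For every tight wavelet frame, a generic change of phase makes the deep layers as sensitive to each band-limited perturbation as non-expansiveness allows. Thus no hypothesis on $|\hat\psi|$ that is satisfied by some tight frame can imply the statement. This includes analyticity, compact spectrum and vanishing moments.
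- For real tight frames with exponential decay, the Lipschitz constant of the deep layers equals $1$ as soon as the low-pass filter vanishes at a frequency inside the band. If the conditions of [3] also hold, the depth needed to resolve all perturbations of relative size $\delta$ is of order exactly $\log(1/\delta)$.

Section II fixes the notation and Section III states the results. Sections IV and V prove the two theorems, with the lemmas deferred to the appendices.

## II. Definition of the scattering transform

We write $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$ and, for any filter $\theta$, $\theta_j(t)=2^{-j}\theta(2^{-j}t)$. Let $\psi,\phi\in L^1\cap L^2(\mathbb R)$, with $\psi\ne0$, $\hat\psi(0)=0$, $\phi$ real and $\hat\phi(0)=1$. We always assume that
$$|\hat\phi(\omega)|^2+\Lambda(\omega)\le1\quad\text{for all }\omega,\qquad\text{where }\Lambda(\omega)=\frac12\sum_{j\le0}\big(|\hat\psi_j(\omega)|^2+|\hat\psi_j(-\omega)|^2\big).\tag{1}$$
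The frame is *tight* if equality holds for all $\omega$.

A *path* is a finite sequence $p=(j_1,\dots,j_k)$ of nonpositive integers, of length $|p|=k$. Concatenation is written $pq$. For a real signal $f$, we set $U[\varnothing]f=f$ and
$$Z[pj]f=U[p]f\star\psi_j,\qquad U[pj]f=|Z[pj]f|,\qquad S[p]f=U[p]f\star\phi .$$
The distance carried by the coefficients of order at least $n$ is
$$D_n(f,g)=\Big(\sum_{|p|\ge n}\|S[p]f-S[p]g\|_2^2\Big)^{1/2}.$$
We denote by $\mathcal B_M$ the space of real functions in $L^2(\mathbb R)$ with spectrum in $[-M,M]$.

We use three known facts.

First, (1) makes the transform non-expansive: $D_0(f,g)\le\|f-g\|_2$ [1]. Removing the term of order zero gives
$$D_n(f+h,f)^2\le\|h\|_2^2-\|h\star\phi\|_2^2\qquad(n\ge1).\tag{2}$$

Second, if the frame is tight, then every real $f\in L^2$ satisfies
$$\sum_p\|S[p]f\|_2^2=\|f\|_2^2.\tag{3}$$
This is [7, Theorem 1.4], applied to the Parseval bank formed by $\phi$, the $\psi_j/\sqrt2$ and the $\overline{\psi_j}/\sqrt2$.

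Third, suppose that
$$\inf_\omega\big(|\hat\phi(\omega)|^2+\Lambda(\omega)\big)>0\quad\text{and}\quad|\hat\psi(\omega)|=O(|\omega|^{1+\epsilon})\text{ near }0,\text{ for some }\epsilon>0.\tag{4}$$
Then, by [3, Corollary III.3], there are $\eta<1$ and constants $C_M$ such that
$$D_n(f,0)\le C_M\,\eta^n\|f\|_2\qquad(f\in\mathcal B_M).\tag{5}$$
In [3], $\phi$ is also taken nonnegative, but the proof of (5) does not use this.

## III. Main statements

We first describe the changes of phase. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, such that $\psi$ takes its values in $\mathbb K$. Let
$$\mathcal X=\{\kappa\in L^1(\mathbb R,\mathbb K):\ \kappa(-t)=-\overline{\kappa(t)}\},$$
with the $L^1$ norm. If $\psi$ is a Schwartz function, we may instead take for $\mathcal X$ the Schwartz functions with this symmetry, with their usual topology. All statements hold for both choices.

For $\kappa\in\mathcal X$, we define $\psi^\kappa\in L^1\cap L^2(\mathbb R,\mathbb K)$ by
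$$\widehat{\psi^\kappa}=e^{\hat\kappa}\,\hat\psi .$$
Since $\hat\kappa$ is purely imaginary, $|\widehat{\psi^\kappa}|=|\hat\psi|$. Tightness, analyticity and (4) are therefore preserved. A superscript $\kappa$ indicates that the scattering transform is computed with $\psi^\kappa$.

Our first result is that the bound (2) is generically optimal, for every perturbation and at every depth.

**Theorem III.1.** *Assume that the frame is tight. For all $\kappa$ in a dense $G_\delta$ subset of $\mathcal X$, the following holds: for any $M>0$, $h\in\mathcal B_M$ and $n\ge1$,*
$$\sup_{f\in\mathcal B_M}D^\kappa_n(f+h,f)^2=\|h\|_2^2-\|h\star\phi\|_2^2 .$$
*In particular, on $\mathcal B_M$, the coefficients of order at least $n$ have Lipschitz constant $\max_{|\omega|\le M}\Lambda(\omega)^{1/2}$, whatever $n\ge1$ is.*

This theorem does not bound the size of $f$, and it does not decide the case of a particular wavelet, such as the standard Meyer wavelet. The second result is quantitative and applies to explicit wavelets.

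**Theorem III.2.** *Assume that $\psi$ is real, that $\int(|\psi|+|\phi|)e^{a|t|}dt<\infty$ for some $a>0$, and that $\Lambda(\omega_0)=1$ for some $\omega_0>0$. Set $\gamma=1$ if the frame is tight, and $\gamma=8/\pi^2$ otherwise.*

*For any $M>\omega_0$ and $\epsilon>0$, there exists $C$ such that, for any $n\ge1$, one can find $f,h\in\mathcal B_M$ with $h\neq0$,*
$$\|f\|_2\le e^{Cn}\|h\|_2\qquad\text{and}\qquad D_n(f+h,f)^2\ge(\gamma-\epsilon)\|h\|_2^2 .$$

In the tight case, all the coefficients of order less than $n$ together contribute at most $\epsilon\|h\|_2^2$ to the squared distance. So no truncated scattering distance is equivalent to the full one on $\mathcal B_M$.

The Haar, Daubechies and Battle–Lemarié wavelets [10], with their scaling functions $\varphi$, satisfy the hypotheses with $\omega_0=1$ and $\gamma=1$. Indeed, $|\hat\varphi(\omega)|^2+|\hat\psi(\omega)|^2=|\hat\varphi(\omega/2)|^2$ and $\hat\varphi(1)=0$.

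The low-pass filter can also be nonnegative, as in [3]. For the Daubechies wavelet with $N\ge2$ vanishing moments, the product formula for $\hat\varphi$ gives $|\hat\varphi(\omega)|\ge|\sin(\pi\omega)/\pi\omega|^N$. Taking for $\phi$ the B-spline of order $N$, we meet every assumption of both [3] and Theorem III.2.

Together with (5), Theorem III.2 determines the depth needed to compare nearby signals.

**Corollary III.3** (Proof in Appendix D). *Assume (4) and the hypotheses of Theorem III.2. Fix $M>\omega_0$ and $0<\tau<\sqrt\gamma$. Let $N(\delta)$ be the least $n$ such that $D_n(f,g)\le\tau\delta$ for all $f,g$ in the unit ball of $\mathcal B_M$ with $\|f-g\|_2\le\delta$. There are $C_1,C_2>0$ such that, for $\delta$ small enough,*
$$C_1\log(1/\delta)\le N(\delta)\le C_2\log(1/\delta).$$

## IV. Proof of Theorem III.1

*Proof.* The starting point is the identity
$$|sw+w|-|sw|=s|w|\qquad(w\in\mathbb C,\ s=\pm1).\tag{6}$$
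If we can choose the background at each node of the tree, the perturbation follows its own scattering cascade, multiplied by signs of our choice. Rapidly oscillating signs hide it from $\phi$ without changing its norm.

The next lemma provides the background. We call *tree* a finite set of nonempty paths that contains the nonempty prefixes of its elements.

**Lemma IV.1** (Proof in Appendix A). *Let $M>0$, and let $T$ be a tree such that $\hat\psi_{j_1}\not\equiv0$ on $(-M,M)$ for every $(j_1,\dots,j_k)\in T$. Let $I$ be a bounded interval, and let $\zeta_p\in L^2(I,\mathbb K)$, $p\in T$, be arbitrary. For any $\delta>0$ and any neighborhood $\mathcal V$ of $0$ in $\mathcal X$, there exist $\kappa\in\mathcal V$ and $f\in\mathcal B_M$ such that*
$$\|Z^\kappa[p]f-\zeta_p\|_{L^2(I)}\le\delta\qquad\text{for all }p\in T.$$

Fix $M>0$, $h\in\mathcal B_M$, $n\ge1$ and $\epsilon>0$, and set $E=\|h\|_2^2-\|h\star\phi\|_2^2$. Consider
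$$\mathcal O=\Big\{\kappa\in\mathcal X:\ \sup_{f\in\mathcal B_M}D_n^\kappa(f+h,f)^2>E-\epsilon\Big\}.$$
The map $\kappa\mapsto\psi^\kappa$ is continuous into $L^1$, so each $S^\kappa[p]f$ is continuous in $\kappa$. Hence $\mathcal O$ is open.

We show that $\mathcal O$ is dense. Since $\psi$ may be replaced by any $\psi^{\kappa_0}$, it suffices to show that $0$ lies in its closure.

We define real functions $d_p$ by
$$d_\varnothing=h,\qquad w_{pj}=d_p\star\psi_j,\qquad d_{pj}=s_{pj}|w_{pj}|,$$
where $s_p(t)=\operatorname{sign}\cos(\Omega_pt)$ if $1\le|p|<n$, and $s_p=1$ if $|p|\ge n$.

When $\Omega_p\to\infty$, the function $d_p\star\phi$ tends to $0$ pointwise, and it is dominated by $|w_p|\star|\phi|\in L^2$. Choosing the $\Omega_p$ by increasing length of $p$, we can therefore ensure that
$$\sum_{1\le|p|<n}\|d_p\star\phi\|_2^2<\epsilon .$$

By tightness, $\|d_p\|_2^2=\|d_p\star\phi\|_2^2+\sum_j\|d_{pj}\|_2^2$. Moreover, $d_{pq}=U[q]d_p$ when $|p|=n$. With (3), this yields
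$$\sum_{|p|\ge n}\|d_p\star\phi\|_2^2=\sum_{|p|=n}\|d_p\|_2^2=\|h\|_2^2-\sum_{|p|<n}\|d_p\star\phi\|_2^2>E-\epsilon .$$
The strict inequality persists when the first sum is restricted to a suitable tree $T$. We may assume that $d_p\neq0$ for all $p\in T$. As $h\in\mathcal B_M$, the tree then satisfies the hypothesis of Lemma IV.1.

The lemma gives $\kappa_m\to0$ and $f_m\in\mathcal B_M$ such that $Z^{\kappa_m}[p]f_m\to s_pw_p$ in $L^2_{\rm loc}$ for all $p\in T$. We claim that
$$U^{\kappa_m}[p](f_m+h)-U^{\kappa_m}[p]f_m\longrightarrow d_p\quad\text{in }L^2(\mathbb R)\qquad(p\in T\cup\{\varnothing\}).\tag{7}$$

This is clear for the empty path. Suppose that it holds for $p$, and let $pj\in T$. Write $z_m=Z^{\kappa_m}[pj]f_m$. Since $\psi^{\kappa_m}\to\psi$ in $L^1$, the left side of (7) for the path $pj$ equals
$$|z_m+w_{pj}|-|z_m|+o(1)\quad\text{in }L^2(\mathbb R).$$
The function $|z_m+w_{pj}|-|z_m|$ is dominated by $|w_{pj}|$ and, by (6), converges to $d_{pj}$ in $L^2_{\rm loc}$. It therefore converges in $L^2(\mathbb R)$, which proves (7).

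Convolving (7) with $\phi$, we get $\kappa_m\in\mathcal O$ for large $m$. So $\mathcal O$ is dense.

We now intersect the sets $\mathcal O$ over all $n$, all positive rational $M$ and $\epsilon$, and all $h$ in a countable dense subset of $\mathcal B_M$. By Baire's theorem, the intersection is a dense $G_\delta$. On it, the lower bound extends to all $M$ and $h$, for two reasons: the spaces $\mathcal B_{M'}$ with $M'\le M$ rational have dense union in $\mathcal B_M$, and $D_n^\kappa(f+h,f)$ is $1$-Lipschitz in $h$. The upper bound is (2). $\square$

## V. Proof of Theorem III.2

*Proof.* We first study two model signals, which are not in $L^2$:
$$F(t)=e^{\lambda t},\qquad G=F+c,\qquad\text{with }c(t)=\cos(2\pi\omega_0t).$$
Where the exponential dominates, the modulus acts linearly, as in the demodulation of an amplitude-modulated signal. Each layer attenuates the exponential much more than the cosine. The cosine is thus released on a new interval at each layer, and its energy is then output.

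We may assume that $a\le1$. Let $K=\int(|\psi|+|\phi|)e^{a|t|}dt\ge1$. The operators $U[q]$ and $S[q]$ are defined on functions that are $O(e^{a|t|})$. If $w$ is a nonnegative combination of exponentials $e^{\mu t}$ with $|\mu|\le a$, then, since all scales $j$ are nonpositive,
$$|u-v|\le w\quad\Longrightarrow\quad|(u-v)\star\psi_j|\le Kw\quad\text{and}\quad|S[q]u-S[q]v|\le K^{|q|+1}w .\tag{8}$$

Set $b_j=|\hat\psi_j(\omega_0)|$ and $\mathcal J=\{j\le0:b_j\ne0\}$. Since $\psi$ is real and $\Lambda(\omega_0)=1$, we have $\sum_{j\in\mathcal J}b_j^2=1$.

The function $\Psi(z)=\int\psi(t)e^{-zt}dt$ is holomorphic for $|\operatorname{Re}z|<a$, and it has a zero of finite order $m\ge1$ at the origin. Hence $2^{-mj}b_j$ lies between two positive constants on $\mathcal J$, and $B=\sum_jb_j$ belongs to $[1,\infty)$.

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0^+$ and are uniform in $n$. Uniformly in $j\in\mathcal J$,
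$$\Delta_j:=\frac1\lambda\log\frac{b_j}{|\Psi(2^j\lambda)|}=\frac{m\log(1/\lambda)+O(1)}{\lambda}.$$
So $\Delta=\inf_j\Delta_j$ and $\Delta'=\sup_j\Delta_j$ satisfy
$$\Delta'/\Delta\to1,\qquad\lambda\Delta\to\infty .\tag{9}$$

For $p=(j_1,\dots,j_k)\in\mathcal J^k$, we write $p^-=(j_1,\dots,j_{k-1})$ and
$$b_p=\prod_lb_{j_l},\qquad x_p=\sum_l\Delta_{j_l},\qquad e_p(t)=e^{\lambda(t-x_p)}.$$
Note that $\sum_{p\in\mathcal J^k}b_p^2=1$ and $\sum_{p\in\mathcal J^k}b_p=B^k$.

**Lemma V.1** (Proof in Appendix B). *For $\lambda$ small enough, there are translates $c_p$ of $c$ and numbers $E_p\ge0$ such that, for all $k\ge1$, $p\in\mathcal J^k$ and $t\in\mathbb R$,*
$$U[p]F=b_pe_p,\qquad\Big|U[p]G-b_p|e_p+c_p|\Big|(t)\le b_pE_p\,e^{-a(t-x_{p^-})},$$
*and $\sum_{p\in\mathcal J^k}b_p^2E_p\le4KB$.*

The next lemma measures the output of a released cosine. We denote by $\langle\cdot\rangle$ the mean of a periodic function.

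**Lemma V.2** (Proof in Appendix C). *We have $\sum_q\big\langle(S[q]|c|)^2\big\rangle\ge\gamma/2$.*

We fix a finite set $Q$ of paths for which the partial sum is at least $(\gamma-\epsilon/2)/2$. Let $r$ be the largest length in $Q$. Neither depends on $\lambda$ or $n$.

*Localization.* Let $W=[n\Delta,2n\Delta']$. Define $R$ by $e^{aR}=\Delta(KB)^{2n}$, so that $R=o(n\Delta)$. Set
$$t_-=n\Delta-R,\qquad t_+=2n\Delta'+R,\qquad V=4t_+ .$$
With $g_V$ the centered Gaussian density of variance $V$, let
$$h_0=c\,1_{[t_-,t_+]},\qquad f_0=e^{-\lambda^2V/2}\,(F1_{(-\infty,V]})\star g_V .$$
By (9),
$$\|h_0\|_2^2=(1+o(1))\,n\Delta/2.\tag{10}$$

Take $\lambda\le a/4$. We have $F\star g_V=e^{\lambda^2V/2}F$ and $F(t)1_{t>V}\le e^{at-(a-\lambda)V}$. Therefore
$$0\le F-f_0\le e^{at-(a-\lambda-a^2/2)V}\le e^{a(t-t_+)},\qquad|c-h_0|\le e^{a(t-t_+)}+e^{-a(t-t_-)}.\tag{11}$$

*Lower bound on the distance.* For $p\in\mathcal J^k$ with $n<k\le2n$, let
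$$I_p=[x_{p^-},x_{p^-}+\Delta]\subset[x_{p^-},x_p]\subset W.$$
For $q\in Q$, we compare
$$\delta_{pq}=S[pq](f_0+h_0)-S[pq]f_0\qquad\text{with}\qquad y_{p,q}=b_p\,S[q]|c_p| .$$
We apply (8) along $pq$ to the errors (11), and along $q$ to the estimates of Lemma V.1. On $W$, this gives $|\delta_{pq}-y_{p,q}|\le K^{r+1}\rho_p$, where
$$\rho_p(t)=b_pE_pe^{-a(t-x_{p^-})}+2b_pe_p(t)+4K^{2n}e^{-aR}.$$
Also, $|y_{p,q}|\le K^{r+1}b_p$. The inequality $\delta^2\ge y^2-2|y||\delta-y|$ then yields
$$\int_{I_p}\delta_{pq}^2\ge b_p^2\,(\Delta-\omega_0^{-1})\big\langle(S[q]|c|)^2\big\rangle-2K^{2r+2}\,b_p\int_{I_p}\rho_p .$$
By Lemma V.1, the choice of $R$ and (9),
$$\sum_{p\in\mathcal J^k}b_p\int_{I_p}\rho_p\le\frac{4KB}{a}+\frac2\lambda+4=o(\Delta).$$

A path may have several decompositions $pq$, but the intervals $I_p$ attached to its different prefixes have disjoint interiors. We can thus sum over $k$, $p$ and $q$ without counting anything twice. With (10), we obtain
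$$D_n(f_0+h_0,f_0)^2\ge\big(\gamma-\epsilon/2-o(1)\big)\|h_0\|_2^2 .\tag{12}$$

*Band limitation.* Let $f$ and $h$ be the orthogonal projections of $f_0$ and $h_0$ onto $\mathcal B_M$. We have $\hat g_V(\omega)=e^{-2\pi^2V\omega^2}$, and $V\ge1/\lambda$ for small $\lambda$. Hence
$$\|f\|_2\le\frac{e^{\lambda V}}{\sqrt{2\lambda}},\qquad\|f-f_0\|_2\le\frac{e^{(\lambda-2\pi^2M^2)V}}{\sqrt{2\lambda}}=o(1).$$
For $|\omega|>M$, we have $|\hat h_0(\omega)|\le1/(\pi(|\omega|-\omega_0))$, so $\|h-h_0\|_2=O(1)=o(\|h_0\|_2)$.

By non-expansiveness, (12) remains true with $f,h$ in place of $f_0,h_0$. We fix $\lambda$, independently of $n$, so that the $o(1)$ term is at most $\epsilon/2$ and $\|h\|_2\ge1$. Then $V$ is at most a constant times $n$, which gives $\|f\|_2\le e^{Cn}\|h\|_2$. $\square$

## Appendix A. Proof of Lemma IV.1

*Proof.* The change of phase adds faint, distant echoes to the wavelet. For each $p\in T$, we place a strong source far from $I$, at a point from which $|p|$ echoes are needed to reach $I$. The following lemma forces these echoes to be used in the right order.

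**Lemma A.1** (Proof in Paragraph A-A). *Let $p=(j_1,\dots,j_k)\in T$, $\zeta\in L^2(I,\mathbb K)$ and $\delta>0$. There exist a Schwartz function $g\in\mathcal B_M$ and filters $\theta^1,\dots,\theta^k\in L^1(\mathbb R,\mathbb K)$, which are Schwartz if $\psi$ is, with the following properties. Set*
$$R_lu=u\star\theta^l\star\psi_{j_l},\qquad Y(l)=R_lg,\qquad Y(l_1,\dots,l_r)=R_{l_r}|Y(l_1,\dots,l_{r-1})|.$$
*Then:*

- *(a) $\theta^l\star\theta^{l'}=0$ for $l\ne l'$;*
- *(b) $Y(l_1,\dots,l_r)=0$ unless $l_1<\dots<l_r$;*
- *(c) $\|Y(1,\dots,k)-\zeta\|_{L^2(I)}\le\delta$.*

To each $p\in T$ we attach data $g^p,\theta^{p,l}$ of this kind, for a target $\zeta$ that will be chosen below. Let $N$ be the largest length in $T$.

*A model with separated sites.* Choose real numbers $\tau_{p,l}$, for $p\in T$ and $1\le l\le|p|$, that are linearly independent over $\mathbb Q$. Let $\mu^{p,l}$ be the filter whose dilate at scale $j_l$ is $\theta^{p,l}$, and write $\tilde\mu(t)=\overline{\mu(-t)}$. For $L\ge1$, let
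$$\kappa^L=\sum_{p,l}\Big(\mu^{p,l}(\cdot-L\tau_{p,l})-\tilde\mu^{p,l}(\cdot+L\tau_{p,l})\Big)\in\mathcal X .$$

We call *jumps* the numbers $\pm2^j\tau_{p,l}$, where $j$ ranges over the scales occurring in $T$. They generate an additive group $\Gamma$, whose elements we call *sites*. Let $\ell(x)$ be the least number of jumps with sum $x$.

An *array* is a finitely supported family $\mathbf F=(\mathbf F_x)_{x\in\Gamma}$ of functions in $L^2$. We set
$$\iota_L\mathbf F=\sum_x\mathbf F_x(\cdot-Lx),\qquad(H_j\mathbf F)_x=\sum_{p,l}\Big(\mathbf F_{x-2^j\tau_{p,l}}\star\mu_j^{p,l}-\mathbf F_{x+2^j\tau_{p,l}}\star\tilde\mu_j^{p,l}\Big).$$
With these definitions,
$$\iota_L(H_j\mathbf F)=(\iota_L\mathbf F)\star\kappa^L_j .\tag{13}$$

For $p=(j_1,\dots,j_k)\in T$ and $A\subset\{1,\dots,k\}$, define the site
$$x_{p,A}=-\sum_{l\notin A}2^{j_l}\tau_{p,l}.$$
It is $0$ when $A=\{1,\dots,k\}$. The other sites $x_{p,A}$ are nonzero and pairwise distinct.

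For $0<\varepsilon<1$, let $\mathbf U^\varepsilon[\varnothing]$ be the array equal to $\varepsilon^{-|p|}g^p$ at each $x_{p,\varnothing}$, and to zero elsewhere. For $qj\in T$, let
$$\mathbf Z^\varepsilon[qj]=\Big(\sum_{r=0}^N\frac{(\varepsilon H_j)^r}{r!}\,\mathbf U^\varepsilon[q]\Big)\star\psi_j,\qquad\mathbf U^\varepsilon[qj]=|\mathbf Z^\varepsilon[qj]|,$$
where the convolution and the modulus act site by site. All these arrays are supported in a finite set $\Gamma_0\ni0$ that does not depend on $\varepsilon$. Their entries have norm $O(\varepsilon^{-N})$.

*The limit $\varepsilon\to0$.* We multiply the entry at each site $x$ by $\varepsilon^{\ell(x)}$. This rescaling commutes with the modulus and leaves the entry at $0$ unchanged. A transition of $\varepsilon H_j$ from $y$ to $x$ now has weight $\varepsilon^{1+\ell(x)-\ell(y)}$. The exponent is nonnegative, and it vanishes exactly when $\ell(x)=\ell(y)-1$. Let $H_j^0$ be the operator that keeps only those transitions.

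Each jump changes one coordinate in the basis $(\tau_{p,l})$. So $\ell(x)$ is at least the number of nonzero coordinates of $x$, and $\ell(x_{p,A})=|p|-|A|$. In particular, the rescaled input does not depend on $\varepsilon$. The rescaled arrays therefore converge in $L^2$, to limits that we denote by $\mathbf Z[q]$ and $\mathbf U[q]$.

A jump that decreases $\ell$ from $x_{p,A}$ must cancel one of its coordinates. Thus $H_j^0$ only sends $x_{p,A}$ to the sites $x_{p,A\cup\{l\}}$ with $l\notin A$ and $j_l=j$, through the filter $\theta^{p,l}$. No transition leaves $0$. By (a), $(H_j^0)^2$ vanishes on arrays supported on these sites.

For a proper subset $A$ of $\{1,\dots,|p|\}$, we get
$$\mathbf Z[qj]_{x_{p,A}}=\mathbf U[q]_{x_{p,A}}\star\psi_j+\sum_{l\in A,\ j_l=j}R^p_l\,\mathbf U[q]_{x_{p,A\setminus\{l\}}}.\tag{14}$$
At the origin, we get
$$\mathbf Z[qj]_0=\mathbf U[q]_0\star\psi_j+\sum_{p\in T}X_p[qj],\tag{15}$$
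where $X_p[qj]$ is the sum over $l$ in (14), taken with $A=\{1,\dots,|p|\}$. It depends only on the data attached to $p$.

Let $A=\{l_1<\dots<l_r\}$ be a proper subset, and let $|q|\le r$. We claim that $\mathbf U[q]_{x_{p,A}}$ vanishes unless $q=(j_{l_1},\dots,j_{l_r})$. In that case it equals $|Y^p(l_1,\dots,l_r)|$, or $g^p$ if $r=0$.

This follows from (14) by induction on $|q|$. If $|qj|\le r$, the first term of (14) vanishes, and by (b) only $l=\max A$ can contribute to the sum. The same argument gives
$$X_p[p]=Y^p(1,\dots,|p|),\qquad X_p[q]=0\quad\text{if }|q|\le|p|\text{ and }q\ne p.$$

By (15) and induction, $\mathbf Z[p]_0$ is then the sum of $Y^p(1,\dots,|p|)$ and of a $\mathbb K$-valued function determined by the data of strictly shorter paths. We choose the data by increasing length. Using (c), we can arrange that
$$\|\mathbf Z[p]_0-\zeta_p\|_{L^2(I)}\le\delta/2\qquad\text{for all }p\in T.\tag{16}$$
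The data are now fixed.

*Return to the real line.* Let $\kappa=\varepsilon\kappa^L$ and $f=\iota_L\mathbf U^\varepsilon[\varnothing]\in\mathcal B_M$. Let $2\sigma$ be the least distance between two points of $\Gamma_0$, and set
$$\rho=\sum_{q\in T}\sum_{x\in\Gamma_0}\|\mathbf Z^\varepsilon[q]_x\|_{L^2(|t|\ge\sigma L)}.$$
Once restricted to $|t|<\sigma L$, the entries of an array are sent by $\iota_L$ to functions with disjoint supports. Hence
$$\big\|\,|\iota_L\mathbf Z^\varepsilon[q]|-\iota_L\mathbf U^\varepsilon[q]\,\big\|_2\le2\rho .$$

The norm $\|\kappa^L\|_1$ is bounded in $L$. Truncating the exponential series that defines $\psi^\kappa$ at degree $N$ therefore costs $O(\varepsilon^{N+1})$ in $L^1$. On signals of norm $O(\varepsilon^{-N})$, this is an error $O(\varepsilon)$.

By (13) and induction on $|q|$, we obtain $\|Z^\kappa[q]f-\iota_L\mathbf Z^\varepsilon[q]\|_2=O(\varepsilon+\rho)$, uniformly in $L$. When $I\subset[-\sigma L,\sigma L]$, it follows that
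$$\|Z^\kappa[q]f-\mathbf Z^\varepsilon[q]_0\|_{L^2(I)}=O(\varepsilon+\rho)\qquad(q\in T).$$
In view of (16), it remains to let $\varepsilon\to0$ and $L\to\infty$ in such a way that $\rho\to0$ and $\kappa\in\mathcal V$.

In the $L^1$ case, $\kappa\in\mathcal V$ for all small $\varepsilon$, uniformly in $L$. Moreover, $\rho\to0$ when $L\to\infty$ with $\varepsilon$ fixed. This settles that case.

In the Schwartz case, $\mathcal V$ contains a ball for finitely many seminorms, and each of these grows at most polynomially in $L$ on $\kappa^L$. We take $L=\varepsilon^{-\alpha}$, with $\alpha>0$ so small that $\kappa\in\mathcal V$ for all small $\varepsilon$. For every $s>0$, the weighted Young inequality gives $\|(1+|t|)^s\mathbf Z^\varepsilon[q]_x\|_2=O(\varepsilon^{-N})$. Thus $\rho=O(\varepsilon^{\alpha s-N})$, which tends to $0$ if $s>N/\alpha$. $\square$

### A. Proof of Lemma A.1

*Proof.* Let $\Sigma_1=\{\hat\psi_{j_1}\ne0\}\cap(-M,M)$, and $\Sigma_l=\{\hat\psi_{j_l}\ne0\}$ for $l\ge2$. These sets are open and nonempty. They are symmetric if $\mathbb K=\mathbb R$.

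Given $\nu>0$, we say that a $\mathbb K$-valued trigonometric polynomial $P$ has *type $l$* if its frequencies are odd multiples of $2^l\nu$. Such a polynomial changes sign under translation by $1/(2^{l+1}\nu)$. Consequently,
$$\text{the frequencies of }|P|\text{ lie in }2^{l+1}\nu\mathbb Z .\tag{17}$$

For $\nu$ small enough, we construct polynomials $P_l$ of type $l$, with frequencies in $\Sigma_l$, such that:

- $\|P_k-\zeta\|_{L^2(I)}\le\delta/2$;
- for $l<k$, the function $|P_l|$ has a nonzero Fourier coefficient at every point of $2^{l+1}\nu\mathbb Z$.

The exponentials with frequencies in $\Sigma_k$ span a dense subspace of $L^2(I)$, because the Fourier transform of an element of $L^2(I)$ is entire. We approximate $\zeta$ by a finite combination of them. For any small enough $\nu$, we can move each frequency to a nearby odd multiple of $2^k\nu$. Taking the real part if $\mathbb K=\mathbb R$, we obtain $P_k$.

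For $l<k$, choose an even integer $m\ne0$ with $(m\pm1)2^l\nu\in\Sigma_l$, and write $x=2\pi2^l\nu t$. Recall that
$$|\cos x|=\sum_{r\in\mathbb Z}c_re^{2irx},\qquad c_r=\frac{2(-1)^{r+1}}{\pi(4r^2-1)}\neq0 .$$
If $\mathbb K=\mathbb C$, we take $P_l=e^{imx}\cos x$.

If $\mathbb K=\mathbb R$, we take $P_l=\cos(mx+\alpha)\cos x$, with $|\alpha|<\pi/2$. The coefficients of $|P_l|$ are
$$G_r(\alpha)=\frac1\pi\int_{-\pi/2}^{\pi/2}|\cos(mx+\alpha)|\,\cos x\;e^{-2irx}dx .$$
The zeros of $\cos(mx+\alpha)$ are affine in $\alpha$ and, as $m$ is even, they never meet $\pm\pi/2$. Splitting the integral at these zeros shows that $G_r$ is analytic on $(-\pi/2,\pi/2)$. Its mean on this interval is $c_0c_r\ne0$, so it has at most countably many zeros. We choose $\alpha$ at which no $G_r$ vanishes.

We now define the filters. Let $Q_0=\sum_\xi\cos(2\pi\xi t)$, where $\xi$ ranges over the frequencies of $P_1$, and let $Q_l=|P_l|$ for $l\ge1$. At each frequency $\xi$ of $P_l$, the coefficient of $Q_{l-1}$ is nonzero. Let $v_\xi$ be the coefficient of $P_l$ divided by that of $Q_{l-1}$.

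Let $\chi$ be smooth, real and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take $0<\beta<\nu/4$ so small that $[\xi-2\beta,\xi+2\beta]\subset\Sigma_l$ for every $l$ and every frequency $\xi$ of $P_l$. Set
$$\widehat{\theta^l}(\omega)=\sum_{\xi}v_\xi\,\frac{\chi((\omega-\xi)/\beta)}{\hat\psi_{j_l}(\omega)},$$
where the sum is over the frequencies of $P_l$.

By Wiener's lemma, on a compact set where $\hat\psi_{j_l}$ does not vanish, $1/\hat\psi_{j_l}$ agrees with the Fourier transform of an integrable function. So $\theta^l\in L^1$. It is Schwartz if $\psi$ is, and real if $\mathbb K=\mathbb R$. Polynomials of different types have distinct frequencies in $2\nu\mathbb Z$, so the $\widehat{\theta^l}$ have disjoint supports. This proves (a).

Finally, fix a Schwartz function $a_0\ge0$ with spectrum in $[-1,1]$ and $a_0(0)=1$. Set $a(t)=a_0(\beta t)$ and $g=aQ_0\in\mathcal B_M$. If $Q$ is real, continuous and $1/(2\nu)$-periodic, with Fourier coefficients $\hat Q(\xi)$, then
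$$R_l(aQ)=a\sum_\xi v_\xi\,\hat Q(\xi)\,e^{2\pi i\xi t},$$
with the sum again over the frequencies of $P_l$.

By induction, $Y(l_1,\dots,l_r)$ is $a$ times a polynomial of type $l_r$. By (17), it vanishes if $l_r\le l_{r-1}$. This proves (b).

The same formula gives $R_l(aQ_{l-1})=aP_l$, hence $Y(1,\dots,k)=aP_k$. As $\beta\to0$, $a$ tends to $1$ uniformly on $I$. This proves (c). $\square$

A nonnegative band-limited envelope, combined with filters that select Fourier coefficients of $|\cos|$, also appears in Getter's counterexample [7, Section 4].

## Appendix B. Proof of Lemma V.1

*Proof.* By the definition of $\Delta_j$,
$$b_pe_p\star\psi_j=\Psi(2^j\lambda)\,b_pe_p=\pm\,b_{pj}e_{pj}.$$
This gives the formula for $U[p]F$.

Convolution with the real filter $\psi_j$ maps a translate of $c$ to $b_j$ times another translate. Since $-c$ is also a translate of $c$, we can define the $c_p$ recursively, starting from $c_\varnothing=c$, so that
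$$b_p(e_p+c_p)\star\psi_j=\pm\,b_{pj}(e_{pj}+c_{pj}).\tag{18}$$
For $|p|=1$, the estimate on $U[p]G$ then holds with $E_p=0$.

Suppose that it holds for $p$. Since $e_p\ge1$ on $[x_p,\infty)$,
$$0\le|e_p+c_p|-(e_p+c_p)\le2\cdot1_{t\le x_p}\le2e^{-a(t-x_p)}.$$
As $x_p-x_{p^-}\ge\Delta$, we deduce that
$$\big|U[p]G-b_p(e_p+c_p)\big|\le b_p\,(2+e^{-a\Delta}E_p)\,e^{-a(t-x_p)}.$$
We convolve with $\psi_j$, use (8) and (18), and take moduli. The estimate holds for $pj$, with
$$E_{pj}=\frac K{b_j}\big(2+e^{-a\Delta}E_p\big).$$

The sums $m_k=\sum_{p\in\mathcal J^k}b_p^2E_p$ satisfy $m_1=0$ and $m_{k+1}=KB(2+e^{-a\Delta}m_k)$. For small $\lambda$ we have $KBe^{-a\Delta}\le1/2$, and then $m_k\le4KB$ for all $k$. $\square$

## Appendix C. Proof of Lemma V.2

*Proof.* Since $\hat\phi(0)=1$, the empty path alone contributes at least $\langle|c|\rangle^2=4/\pi^2$. This settles the non-tight case.

In the tight case, we need a periodic version of (3). As in [7], it comes from the positivity of the moduli and the fact that layers do not increase variations. The functions $u_q=U[q]|c|$ are nonnegative, Lipschitz and $1/\omega_0$-periodic. Set
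$$W_r=\sum_{|q|=r}\langle u_q^2\rangle,\qquad A_r=\sum_{|q|=r}\langle(u_q\star\phi)^2\rangle .$$
Parseval's identity gives $A_r=W_r-W_{r+1}$, so $A_r\to0$.

We have $|u_{qj}'|\le|u_q'\star\psi_j|$ almost everywhere, so $\sum_{|q|=r}\langle(u_q')^2\rangle$ is nonincreasing in $r$. By the Sobolev inequality on the circle, $\sum_{|q|=r}\|u_q\|_\infty^2\le C$, with $C$ independent of $r$. Since $\langle u_q\rangle=\langle u_q\star\phi\rangle$,
$$W_r\le\sum_{|q|=r}\|u_q\|_\infty\langle u_q\rangle\le(CA_r)^{1/2}\to0 .$$
Therefore $\sum_rA_r=W_0=1/2$. $\square$

## Appendix D. Proof of Corollary III.3

*Proof.* By (5), $D_n(f,g)\le2C_M\eta^n$ on the unit ball of $\mathcal B_M$. This is at most $\tau\delta$ for some $n=O(\log(1/\delta))$, which gives the upper bound.

For the lower bound, apply Theorem III.2 with $\epsilon<\gamma-\tau^2$, and rescale the resulting pair so that $\|h\|_2=\delta$. If $(e^{Cn}+1)\delta\le1$, then $f$ and $f+h$ lie in the unit ball, while $D_n(f+h,f)>\tau\delta$. Since $D_n$ is nonincreasing in $n$, we get $N(\delta)>n$ for every such $n$. $\square$
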